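# Missing information and Edgeworth expansions in hidden Markov models

Claude

*Autonomous unpublished manuscript*

Discreteness of the data destroys higher-order likelihood theory for independent observations and for observed Markov chains. We ask whether it does so in the hidden Markov models of Bickel and Ritov, and find that it does not, provided the hiding loses information. Suppose that the transition matrix is positive and invertible, the emission densities are positive and distinct, and the parameter of interest could be estimated more precisely if the chain were seen. Then its maximum likelihood estimate has an Edgeworth expansion of every order, and the Bartlett-corrected likelihood ratio test has level error $O(n^{-2})$. No Cramér condition is assumed, and the observations may be binary.

*Keywords:* Bartlett correction; Cramér's condition; discrete data; Edgeworth expansion; hidden Markov models; missing information

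## 1. Introduction and basic results

Many of the series to which hidden Markov models are fitted are discrete: nucleotides, counts of seizures, wet and dry days. To first order this causes no difficulty. Baum and Petrie (1966) proved asymptotic normality of the maximum likelihood estimate (MLE) for finitely valued observations. Bickel and Ritov (1996) allowed general observations and proved local asymptotic normality. They identified the information as the covariance of a score increment $W(Y_1,Y_0,\ldots)$ which depends on the entire past. The MLE itself was treated by Bickel *et al.* (1998) and, for more general chains, by Douc *et al.* (2004).

Beyond first order, discreteness is ordinarily a real obstacle. The MLE for an observed finite Markov chain is a function of the transition counts. It therefore has atoms of polynomial size and cannot have Edgeworth expansions of all orders. Even the usefulness of the Bartlett correction is in doubt for lattice data (Frydenberg and Jensen 1989).

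For hidden Markov models, Bickel *et al.* (2002) bounded the derivatives of the log-likelihood and obtained partial second-order asymptotics. Fuh (2006) stated an Edgeworth expansion under Cramér-type hypotheses; see Jensen (2010) for objections to the arguments of that paper. The general theory of Götze and Hipp (1983) assumes a conditional Cramér condition which countably valued summands cannot satisfy. Fernando and Liverani (2021) need a bound only at frequencies up to a power of $n$, but we know of no verification of such a bound for the score of a discrete hidden Markov model.

We shall prove a bound of this kind in every direction in which the observations carry less Fisher information than the complete data. The source of the smoothness is the infinite memory of $W$. First-order theory rests on the fact that the interaction between distant observations decays at least geometrically. We show that, when information is missing, it also decays at most geometrically. The score therefore fluctuates on every small scale.

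The remainder of this section contains the assumptions, the results and comments on them. Section 2 outlines the argument, states five lemmas and derives the results from them. The lemmas are proved in Section 3.

Let $\Theta\subset R^p$ be open, bounded and convex. Under $P_\vartheta$, $\{X_i\}$ is a stationary Markov chain on $\{1,\ldots,K\}$ with transition matrix $\alpha_\vartheta$ and stationary row vector $\pi_\vartheta$. Given the chain, the $Y_i$ are independent with densities $g_\vartheta(\cdot|X_i)$ with respect to a $\sigma$-finite measure $\nu$ on a space $\mathcal Y$. We call a finite string $w=y_1\cdots y_n$ a *word* of length $|w|=n$. Its density is

$$g_\vartheta(w)=\pi_\vartheta M_\vartheta(w)\mathbf 1,\qquad M_\vartheta(w)=M_\vartheta(y_1)\cdots M_\vartheta(y_n),\qquad M_\vartheta(y)=\alpha_\vartheta\,\mathrm{diag}\{g_\vartheta(y|\cdot)\}. \tag{1.1}$$

Put $\ell_n(\vartheta)=\log g_\vartheta(Y_1\cdots Y_n)$. The subscript $0$ refers to the true value $\vartheta_0$. A sequence is *negligible* if it is $O(n^{-A})$ for every $A$. Events are negligible if their $P_0$-probabilities are.

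**Assumption 1.** *There is $\gamma>0$ with $\alpha_\vartheta(x,x')\ge\gamma$ for all $\vartheta,x,x'$. The map $\vartheta\to\alpha_\vartheta$ has bounded derivatives of every order.*

**Assumption 2.** *The densities $g_\vartheta(y|x)$ are positive and infinitely differentiable in $\vartheta$. The functions*

$$G_r(y)=1+\max_{x,x'}\log\frac{g_0(y|x)}{g_0(y|x')}+\sup_\vartheta\max_{x,\,1\le|\beta|\le r}|\partial^\beta\log g_\vartheta(y|x)|$$

*satisfy $\sup_\vartheta \mathrm E_\vartheta G_r^k(Y_1)<\infty$ for all $r,k$.*

**Assumption 3.** *The matrix $\alpha_0$ is invertible, and the $K$ emission laws at $\vartheta_0$ are distinct.*

Let $U(x,x',y)=\nabla\log\{\alpha_0(x,x')g_0(y|x')\}$ and $U_i=U(X_{i-1},X_i,Y_i)$. The information per observation in the observed and in the complete data is, respectively,

$$I=\lim n^{-1}\mathrm E_0\{\nabla\ell_n(\vartheta_0)\nabla\ell_n(\vartheta_0)^{\mathrm T}\},\qquad J=\mathrm E_0U_1U_1^{\mathrm T}. \tag{1.2}$$

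The limit exists by Lemma 2.2, and $J-I\ge0$ is the missing information.

Fix $r\ge1$, and let $S_n\in R^d$ consist of all partial derivatives of $\ell_n$ at $\vartheta_0$ of orders $1,\ldots,r$. We embed $R^p$ in $R^d$ so that $a^{\mathrm T}S_n=a^{\mathrm T}\nabla\ell_n(\vartheta_0)$. Our central result is a dichotomy.

**Theorem 1.1.** *Let Assumptions 1–3 hold and let $a\in R^p$.*

(i) *We have $a^{\mathrm T}(J-I)a=0$ if and only if there are functions $f,h$ such that*

$$a^{\mathrm T}U(x,x',y)=f(y)+h(x')-h(x)\quad\text{for all }x,x'\text{ and }\nu\text{-almost all }y. \tag{1.3}$$

*In this case $a^{\mathrm T}S_n-\sum_{i\le n}f(Y_i)$ is bounded.*

(ii) *If $a^{\mathrm T}(J-I)a>0$, there is $\eta>0$ such that, for all $\epsilon,A>0$,*

$$\sup\big\{|\mathrm E_0\exp(\mathrm i t\,e^{\mathrm T}S_n)|:\ e\in R^d,\ |e-a|\le\eta,\ n^{-1/2+\epsilon}\le|t|\le n^A\big\}\ \text{ is negligible.} \tag{1.4}$$

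*Moreover, $a^{\mathrm T}Ia>0$. Thus $I$ and $J$ have the same null space.*

For inference we add a condition which ensures consistency.

**Assumption 4.** *$J$ is non-singular and, for each $\delta>0$,*

$$\liminf_n\ \inf_{|\vartheta-\vartheta_0|\ge\delta}n^{-1}\mathrm E_0\{\ell_n(\vartheta_0)-\ell_n(\vartheta)\}>0.$$

Let $\psi:\Theta\to R^q$ be an infinitely differentiable parameter of interest, with value $\psi_0$ and Jacobian $\dot\psi$ at $\vartheta_0$. Put $\Sigma=\dot\psi I^{-1}\dot\psi^{\mathrm T}$. The next assumption says that seeing the chain would help in estimating $\psi$.

**Assumption 5.** *$\Sigma-\dot\psi J^{-1}\dot\psi^{\mathrm T}$ is positive definite.*

Let $\hat\vartheta$ be the MLE and $\hat\psi=\psi(\hat\vartheta)$. Let $\hat\Sigma$ be $\Sigma$ with the Jacobian evaluated at $\hat\vartheta$ and $I$ replaced by $-n^{-1}\nabla^2\ell_n(\hat\vartheta)$. Put

$$\Lambda_n=2\big[\ell_n(\hat\vartheta)-\sup\{\ell_n(\vartheta):\psi(\vartheta)=\psi_0\}\big].$$

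These quantities are well defined outside a negligible event, on which they may be given any values.

**Theorem 1.2.** *Let Assumptions 1–5 hold. Let $T_n$ be $n^{1/2}(\hat\psi-\psi_0)$, or $n^{1/2}\hat\Sigma^{-1/2}(\hat\psi-\psi_0)$, or, when $q=1$, $\mathrm{sign}(\hat\psi-\psi_0)\Lambda_n^{1/2}$. Let $\varphi$ be its limiting normal density. There are polynomials $\Psi_j$, having the parity of $j$, such that for every $s$*

$$\sup_{B\ \mathrm{convex}}\Big|P_0(T_n\in B)-\int_B\varphi(z)\Big\{1+\sum_{j=1}^s n^{-j/2}\Psi_j(z)\Big\}\,\mathrm dz\Big|=O(n^{-(s+1)/2}). \tag{1.5}$$

Let $b(\vartheta)$ be Lawley's (1956) coefficient for the hypothesis $\psi=\psi(\vartheta)$, computed from the limiting cumulants under $P_\vartheta$. Thus the formal mean of the likelihood ratio statistic is $q\{1+b(\vartheta)/n+\cdots\}$.

**Corollary 1.1.** *Under Assumptions 1–5,*

$$\sup_u\Big|P_0\Big(\frac{\Lambda_n}{1+b(\hat\vartheta)/n}\le u\Big)-P(\chi_q^2\le u)\Big|=O(n^{-2}). \tag{1.6}$$

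*Without the correction the error is $O(n^{-1})$.*

### Discussion of assumptions

Assumption 2 holds for multinomial, Poisson and Gaussian emissions whose parameters stay away from the boundary. Assumption 3 is the identifiability condition of Alexandrovich *et al.* (2016), and the last assertion of Theorem 1.1 is an infinitesimal counterpart of their result. Invertibility cannot simply be dropped. In an independent mixture of two known coins, information about the mixing weight is missing, yet the MLE is a function of a binomial count. If $J$ is non-singular, the rest of Assumption 4 holds once $\Theta$ is shrunk to a small ball about $\vartheta_0$.

Assumption 5 can usually be checked without computation, and it cannot be omitted.

**Proposition 1.1.** (i) *Let Assumptions 1–4 hold. Suppose $\vartheta=(\vartheta^0,\ldots,\vartheta^K)$, where $\alpha$ depends only on $\vartheta^0$ and $g(\cdot|x)$ only on $\vartheta^x$; blocks may be empty. If $\dot\psi$ has rank $q$ and $\psi$ does not involve $\vartheta^x$ for some $x\ge1$, then Assumption 5 holds.*

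(ii) *Let $K=2$, with Poisson or with Bernoulli emissions having means $m_1,m_2$. Let $(\alpha(1,2),\alpha(2,1),m_1,m_2)$ range over a small ball about an interior point $\vartheta_0$, and put $\lambda=1-\alpha(1,2)-\alpha(2,1)$. Suppose that $0<2|\lambda||m_1-m_2|<1-\lambda$ at $\vartheta_0$. Then Assumptions 1–4 hold, but for $\psi=\mathrm E_\vartheta Y_1$ and $T_n=n^{1/2}(\hat\psi-\psi_0)$, (1.5) fails with $s=1$.*

In a Bernoulli or Poisson hidden Markov model, then, the estimated transition matrix and each estimated state mean have expansions of all orders. The estimated overall mean need not have even the first. Part (i) also covers a positive invertible chain observed through known, arbitrarily weak, symmetric misclassification. The whole MLE then has expansions of all orders, which it does not have without the noise.

### Extensions

Three questions are left open. Our constants are not shown to be uniform in $\vartheta_0$, as a treatment of the parametric bootstrap would require. We do not allow emission densities to vanish; when they do, a single observation may reveal the state and cut the memory of $W$. Finally, for continuous data one expects expansions in the directions (1.3) as well, under classical smoothness conditions.

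## 2. Proofs of the theorems

We first describe the argument and fix notation. The constants $C,c>0$ and $\rho<1$ may change from line to line. They may depend on the orders of the derivatives and moments involved, but not on $n$ or on any word.

Write $G=G_{r+1}$, and let $S(w)$ be the value of $S_n$ at the word $w$. We may take $\nu$ to be the $P_0$-law of $Y_1$, since this changes neither $S$ nor $G$. Then

$$g_0(y)=1,\qquad \mathrm e^{-G(y)}\le g_0(y|x)\le1/\gamma. \tag{2.1}$$

Since $\gamma\le\alpha_\vartheta(x,x')/\pi_\vartheta(x')\le1/\gamma$, all words $u,v$ satisfy

$$\gamma\, g_\vartheta(u)g_\vartheta(v)\le g_\vartheta(uv)\le\gamma^{-1}g_\vartheta(u)g_\vartheta(v). \tag{2.2}$$

**I.** We write the log-likelihood as a sum of local terms. For letters $y,y'$ and a possibly empty word $w$, put

$$\Phi_\vartheta(y)=\log g_\vartheta(y),\qquad \Phi_\vartheta(ywy')=\log\frac{g_\vartheta(ywy')\,g_\vartheta(w)}{g_\vartheta(yw)\,g_\vartheta(wy')},$$

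where $g_\vartheta(\emptyset)=1$. Let $\dot\Phi\in R^d$ collect the derivatives of $\Phi_\vartheta$ at $\vartheta_0$. By inclusion and exclusion,

$$\log g_\vartheta(w)=\sum_L\Phi_\vartheta(w_L),\qquad S(w)=\sum_L\dot\Phi(w_L), \tag{2.3}$$

where $L$ runs over the intervals of positions and $w_L$ is the corresponding subword. Long intervals contribute exponentially little.

**II.** We measure the interaction between two windows of length $N$. Let $\mu$ be the probability measure proportional to $\mathrm e^{-G}\nu$. Then $\mu$ is equivalent to $\nu$, and $\mu\le Cg_0(\cdot|x)\nu$ for every $x$. For $e\in R^d$, words $u,w,v$, and $\mathbf y_1,\mathbf y_2,\mathbf z_1,\mathbf z_2\in\mathcal Y^N$, define

$$\Delta=\sum_{j,k=1}^2(-1)^{j+k}e^{\mathrm T}S(u\,\mathbf y_j\,w\,\mathbf z_k\,v),\qquad D_N(u,w,v)=\|\Delta\|_{L_2(\mu^{4N})}. \tag{2.4}$$

The norm is taken over the contents of the windows. This second difference plays the role of the temporal distance function in Dolgopyat (1998). We show that adjacent windows interact unless (1.3) holds.

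**III.** Moving the windows one step further apart reduces $D_N$ by at most a controlled factor. Since $D_N$ tends to zero, for each large $t$ there is a separation at which $tD_N$ is roughly of order one. This prevents $\exp(\mathrm it\,e^{\mathrm T}S)$ from being nearly constant. A conditioning argument of the kind used by Götze and Hipp (1983) then gives (1.4).

Li (2022) obtained high-frequency bounds for norms of random matrix products in semisimple groups. The matrices which carry derivatives are block triangular, and we use only an elementary dimension count.

**IV.** We reduce the statistics to smooth functions of $S_n$, following Bhattacharya and Ghosh (1978). As in Bai and Rao (1991), a Cramér condition is not needed in all directions.

The first two lemmas are versions of bounds in Bickel *et al.* (2002). The next two contain the new work.

**Lemma 2.1.** *Under Assumptions 1 and 2, for $0\le|\beta|\le r$,*

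$$\sup_\vartheta|\partial^\beta\Phi_\vartheta(w)|\le C\rho^{|w|}\max_iG(w_i)^{r+1}.$$

**Lemma 2.2.** *Under Assumptions 1 and 2, the joint $P_\vartheta$-cumulant of $\partial^{\beta_1}\ell_n(\vartheta_1),\ldots,\partial^{\beta_k}\ell_n(\vartheta_k)$ equals $n\kappa+\kappa'+O(\rho^n)$, uniformly in $\vartheta,\vartheta_1,\ldots,\vartheta_k$, with $\kappa,\kappa'$ bounded. When all $\vartheta_j=\vartheta$, $\kappa$ is infinitely differentiable in $\vartheta$, and the Bartlett identities hold.*

**Lemma 2.3.** *Under Assumptions 1–3, if $a$ does not satisfy (1.3) and $e=a$, then $\liminf_N D_N(\emptyset,\emptyset,\emptyset)>0$.*

**Lemma 2.4.** *Under Assumptions 1–3, for every sufficiently large $N$ there is $C_N$ such that, for all $e,u,w,v$ and all letters $y,y'$ outside a fixed null set,*

$$\|\Delta\|_{L_4(\mu^{4N})}\le C_ND_N(u,w,v), \tag{2.5}$$

$$D_N(u,wy,v)\ge\exp[-C_N\{G(y)+G(y')\}]\,D_N(u,w,y'v). \tag{2.6}$$

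Put $\bar S=\lim n^{-1}\mathrm E_0S_n$, $Z_n=n^{-1/2}(S_n-n\bar S)$ and $V=\lim\mathrm{var}_0Z_n$. By Lemma 2.2, every moment of $Z_n$ is bounded.

**Lemma 2.5.** *Let Assumptions 1 and 2 hold. Let $F:R^d\times R\to R^q$ be infinitely differentiable near the origin, with $F(0,\cdot)=0$, and put $\dot F=\partial_zF(0,0)$. Suppose that $\dot FV\dot F^{\mathrm T}$ is non-singular and that each vector $a=\dot F^{\mathrm T}t$, $|t|=1$, has property (1.4). Then $T_n=n^{1/2}F(n^{-1/2}Z_n,n^{-1})$ satisfies the conclusion of Theorem 1.2.*

We shall use one standard fact repeatedly. The set of points within distance $\delta$ of the boundary of a convex set has mass $O(\delta)$ under $(1+|z|)^k\varphi(z)\mathrm dz$, uniformly in the set (Bhattacharya and Ranga Rao 1976, Section 3). Hence changing $T_n$ by at most $\delta$, outside a negligible event, adds only $O(\delta)$ and a negligible term to the error in (1.5).

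**Proof of Theorem 1.1.** (i) The score is the conditional expectation, given the observations, of $\nabla\log\pi_0(X_0)+\sum_{i\le n}U_i$. The $U_i$ are martingale differences. Therefore

$$a^{\mathrm T}(J-I)a=\lim n^{-1}\mathrm E_0\,\mathrm{var}_0\Big(\sum_{i\le n}a^{\mathrm T}U_i\,\Big|\,Y_1,\ldots,Y_n\Big). \tag{a}$$

Under (1.3) the sum is $\sum f(Y_i)+h(X_n)-h(X_0)$. Thus (a) vanishes and the score has the stated form.

Conversely, condition in (a) on the even-indexed states as well. This does not increase the expected variance, and it makes the odd-indexed states independent. So if (a) vanishes, then

$$\mathrm{var}_0(a^{\mathrm T}U_1+a^{\mathrm T}U_2\,|\,X_0,X_2,Y_1,Y_2)=0.$$

All values of $X_1$ have positive conditional probability. Take $X_2=1$ and $h(x)=-a^{\mathrm T}\nabla\log\alpha_0(x,1)$. Then $a^{\mathrm T}U(x,x',y)-h(x')$ does not depend on $x'$. Evaluating it at $x'=1$ gives (1.3), with $f(y)=a^{\mathrm T}\nabla\log g_0(y|1)-h(1)$.

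(ii) We begin by choosing $N$. Let $|e-a|\le1$, and let the letters of $u,w,v$ be random, each with one of the laws $g_0(\cdot|x)\nu$. When (2.3) is substituted in (2.4), only intervals meeting both windows survive. There are at most $m$ such intervals of length $m$, and $m>|w|$. Those which reach into $u$ or $v$ have $m>N$. By Lemma 2.1,

$$\mathrm ED_N(u,w,v)\le C\rho^{|w|},\qquad \mathrm E|D_N(u,\emptyset,v)-D_N(\emptyset,\emptyset,\emptyset)|\le C\rho^N, \tag{b}$$

with $C$ independent of $N$. Also, $D_N(\emptyset,\emptyset,\emptyset)$ is a seminorm in $e$, bounded by $C|e|$. By part (i) and Lemma 2.3, we can fix $c_0,\eta>0$ and an $N$ for which Lemma 2.4 applies, such that

$$P\{D_N(u,\emptyset,v)\ge c_0\}\ge3/4\quad\text{whenever }|e-a|\le\eta. \tag{c}$$

Let $c_1=C_N^{-2}$. From (2.5) and $|\mathrm e^{\mathrm iz}-1|^2\ge z^2-z^4/12$,

$$\int|\mathrm e^{\mathrm it\Delta}-1|^2\,\mathrm d\mu^{4N}\ge\tfrac12(tD_N)^2\quad\text{if }|t|D_N\le c_1. \tag{d}$$

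Next we study one segment of the data. We may assume $\epsilon<1/2$ and $n^{-1/2+\epsilon}\le t\le n^A$. Put $l=\lceil\log^2n\rceil$. Let $y_1,\ldots,y_{3l}$ be independent with laws $g_0(\cdot|x_i)\nu$, where the states $x_i$ are arbitrary. Put $\sigma=t\,e^{\mathrm T}S(y_1\cdots y_{3l})$, and let $\zeta$ be the conditional expectation of $\mathrm e^{\mathrm i\sigma}$ given the first and last $l$ letters.

For $0\le m\le l-2N$, place windows at

$$[l+1,\ l+N]\quad\text{and}\quad[l+N+m+1,\ l+2N+m].$$

Let $\Delta^{(m)}$ and $D^{(m)}$ be given by (2.4), with $u,w,v$ formed from the remaining $y_i$. For large $n$, the event

$$D^{(0)}\ge c_0,\qquad tD^{(l-2N)}\le c_1,\qquad \max_iG(y_i)\le(\log n)^{1/2} \tag{e}$$

has probability at least $1/2$. This follows from (c), from (b), and from Markov's inequality for $G^6$.

On the event (e), consider the first $m$ with $tD^{(m)}\le c_1$. Either $m=0$, or (2.6) compares $D^{(m)}$ with $D^{(m-1)}>c_1/t$. In both cases

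$$tD^{(m)}\ge\delta_n\equiv\min\big[c_0t,\ c_1\exp\{-2C_N(\log n)^{1/2}\}\big].$$

Consequently, by (d),

$$\sum_m\mathrm E\int|\exp(\mathrm it\Delta^{(m)})-1|^2\,\mathrm d\mu^{4N}\ge\delta_n^2/4. \tag{f}$$

To bound this sum from above, fix $m$. Let $\sigma_{jk}$ be the value of $\sigma$ after $\mathbf y_j,\mathbf z_k$ have been written in the windows. Then

$$|\exp(\mathrm it\Delta^{(m)})-1|\le|\mathrm e^{\mathrm i\sigma_{11}}-\mathrm e^{\mathrm i\sigma_{12}}|+|\mathrm e^{\mathrm i\sigma_{22}}-\mathrm e^{\mathrm i\sigma_{21}}|\le\sum_{j,k}|\mathrm e^{\mathrm i\sigma_{jk}}-\zeta|.$$

Each modified word has the same $\zeta$ as the original word, and its law is at most $C^{2N}$ times the original law. So each term in (f) is at most

$$16C^{2N}\mathrm E|\mathrm e^{\mathrm i\sigma}-\zeta|^2=16C^{2N}(1-\mathrm E|\zeta|^2).$$

There are at most $l$ terms. It follows that, uniformly in the states,

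$$\mathrm E|\zeta|\le\exp(-c\delta_n^2/l). \tag{g}$$

Finally, cut $[1,n]$ into $\lfloor n/3l\rfloor$ segments of length $3l$ and a remainder. By (2.3), $S_n$ is the sum of three parts:

- the values of $S$ on the segments;
- terms which involve no middle third of a segment;
- terms from intervals longer than $l$, with total $L_1$ norm at most $Cn\rho^l$.

Discard the third part, and condition on the hidden chain and on all observations outside the middle thirds. The conditional characteristic function then has modulus $\prod_k|\zeta_k|$, with one factor for each segment. Given the chain, these factors are independent and satisfy (g). Hence

$$|\mathrm E_0\exp(\mathrm it\,e^{\mathrm T}S_n)|\le\exp(-cn\delta_n^2/l^2)+Cnt\rho^l.$$

Since $\delta_n\ge cn^{-1/2+\epsilon}$, this proves (1.4).

If $a^{\mathrm T}Ia$ were zero, Lemma 2.2 would make $\mathrm E_0(a^{\mathrm T}S_n)^2$ bounded. That contradicts (1.4) at $t=n^{-1/4}$. □

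**Proof of Theorem 1.2.** By Theorem 1.1, $I$ is non-singular. Take $r\ge2$, and put $\bar\ell_n(\tau)=n^{-1}\{\ell_n(\vartheta_0+\tau)-\ell_n(\vartheta_0)\}$. By Lemma 2.2, each derivative of $\bar\ell_n$ has a bounded mean and a $2k$th central moment of order $n^{-k}$, uniformly in $\tau$. Sobolev's inequality on $\Theta$ gives the same moment bound for the supremum of the centred derivative. Thus, outside a negligible event,

$$\sup_\tau|\partial^\beta\bar\ell_n(\tau)-\mathrm E_0\partial^\beta\bar\ell_n(\tau)|\le n^{-1/4},\qquad|\beta|\le r+1. \tag{a}$$

We work on the event (a), with $n$ large. Then $z=n^{-1/2}Z_n$ is $O(n^{-1/4})$. We have $\mathrm E_0\nabla\bar\ell_n(0)=0$ and $\mathrm E_0\nabla^2\bar\ell_n(0)\to-I$, so $\bar\ell_n$ is uniformly strongly concave on a fixed ball about $0$. By Assumption 4 it is negative outside this ball. Therefore $\bar\ell_n(\tau)\ge0$ forces $|\tau|\le Cn^{-1/4}$. Both the free and the constrained maximum are attained in this region. There $\bar\ell_n$ and its first two derivatives agree, up to $O(n^{-(r-1)/4})$, with those of

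$$\bar\ell(z,\tau)=\sum_{1\le|\beta|\le r}(\bar S_\beta+z_\beta)\tau^\beta/\beta!. \tag{b}$$

By the implicit function theorem, (b) has a unique maximizer $\tau(z)$ near $0$. It is smooth, and $\tau(z)=I^{-1}z^{(1)}+O(|z|^2)$, where $z^{(1)}$ consists of the first-order coordinates of $z$. Strong concavity gives $\hat\vartheta-\vartheta_0=\tau(z)+O(n^{-(r-1)/4})$. Put $\omega(z)=\psi(\vartheta_0+\tau(z))-\psi_0$. To the same accuracy, $\hat\psi-\psi_0$ equals $\omega(z)$, and $\hat\Sigma$ equals a smooth function $\Sigma(z)$ with $\Sigma(0)=\Sigma$.

Let $\Pi(z,\omega)$ be the maximum of (b) near $0$ subject to $\psi(\vartheta_0+\tau)-\psi_0=\omega$. This function is smooth, it is stationary in $\omega$ at $\omega(z)$, and its Hessian in $\omega$ at the origin is $-\Sigma^{-1}$. Taylor's formula with integral remainder gives

$$2\{\Pi(z,\omega(z))-\Pi(z,0)\}=\omega(z)^{\mathrm T}Q(z)\omega(z), \tag{c}$$

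with $Q$ smooth and symmetric and $Q(0)=\Sigma^{-1}$. The left-hand side is $n^{-1}\Lambda_n+O(n^{-(r-1)/4})$.

For the three statistics take, respectively,

$$F=\omega(z),\qquad F=\Sigma(z)^{-1/2}\omega(z),\qquad F=Q(z)^{1/2}\omega(z).$$

In each case $T_n=n^{1/2}F+O(n^{1/2-(r-1)/8})$. For the signed root, note that the two signs can differ only if $\omega(z)=O(n^{-(r-1)/4})$.

In each case, for $|t|=1$, the vector $a=\dot F^{\mathrm T}t$ has the form $I^{-1}\dot\psi^{\mathrm T}t'$ with $t'\ne0$. In particular $a^{\mathrm T}Va=a^{\mathrm T}Ia>0$. If $(J-I)a=0$, then $a=J^{-1}\dot\psi^{\mathrm T}t'$, so that $t'^{\mathrm T}(\Sigma-\dot\psi J^{-1}\dot\psi^{\mathrm T})t'=0$. This is excluded by Assumption 5. Theorem 1.1(ii) and Lemma 2.5 therefore apply.

Given $s$, we obtain (1.5) by choosing $r$ large. The polynomials do not depend on this choice, because such expansions are unique. □

**Proof of Corollary 1.1.** By Lemma 2.2, $b$ is smooth near $\vartheta_0$. The preceding proof applies, for any $q$, to

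$$F(z,u)=\{1+u\,b(\vartheta_0+\tau(z))\}^{-1/2}Q(z)^{1/2}\omega(z).$$

It shows that the square root of the corrected statistic is $n^{1/2}|F(z,n^{-1})|$ up to any prescribed power of $1/n$.

Apply (1.5) with $s=3$ to centred balls. As in Barndorff-Nielsen and Hall (1988), the odd terms vanish. The distribution function of the corrected statistic is thus, up to $O(n^{-2})$, the integral of the $\chi_q^2$ density multiplied by $1+n^{-1}\Psi$, for some polynomial $\Psi$. The same argument with $b$ replaced by zero gives the last assertion of the corollary.

It remains to show that $\Psi=0$. By the construction in Lemma 2.5, $\mathrm E\{(\chi_q^2)^k\Psi(\chi_q^2)\}$ is the coefficient of $n^{-1}$ in the formal (delta method) expansion of the $k$th moment of the corrected statistic. We use the following result of Lawley (1956); see also McCullagh (1987, Section 7.4). If the joint cumulants of the log-likelihood derivatives are $O(n)$ and obey the Bartlett identities, and the information per observation is non-singular, then the formal moments of $\Lambda_n$ agree with those of $(1+b/n)\chi_q^2$ up to and including order $n^{-1}$.

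This is an algebraic identity among cumulants and does not use independence. Its hypotheses hold by Lemma 2.2. Replacing $b(\vartheta_0)$ by $b(\hat\vartheta)$ affects only terms of order $n^{-3/2}$ and beyond. Hence $\Psi$ is orthogonal to all polynomials, and $\Psi=0$. □

**Proof of Proposition 1.1.** (i) We have $I^{-1}\ge J^{-1}$. So if Assumption 5 fails, there is $t\neq0$ with $a\equiv I^{-1}\dot\psi^{\mathrm T}t=J^{-1}\dot\psi^{\mathrm T}t\ne0$. Then $(J-I)a=0$, and (1.3) holds. The matrix $J$ is block diagonal and block $x$ of $\dot\psi^{\mathrm T}t$ vanishes, so block $x$ of $a$ vanishes too. Taking $x'=x$ in (1.3) shows that $f$ is constant. Then $\sum a^{\mathrm T}U_i$ has bounded variance, which gives $a^{\mathrm T}Ja=0$, a contradiction.

(ii) Here $\det\alpha=\lambda\ne0$, $m_1\neq m_2$ and $J$ is non-singular, so Assumptions 1–4 hold. At any $\vartheta$, put $h(x)=\lambda(m_x-\psi)/(1-\lambda)$, and consider the direction in which

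$$\partial\log g(y|x)=y-m_x,\qquad\partial\log\alpha(x,x')=m_{x'}-\psi+h(x')-h(x).$$

This direction preserves the row sums of $\alpha$, because $m-\psi$ is an eigenvector of $\alpha$ with eigenvalue $\lambda$. Reversibility gives $\partial\log\pi(x)=m_x-\psi+2h(x)$. The complete-data score is therefore $\sum(Y_i-\psi)+h(X_1)+h(X_n)$, and the likelihood equation gives

$$n\hat\psi=\sum_{i\le n} Y_i+\mathrm E_{\hat\vartheta}\{h_{\hat\vartheta}(X_1)+h_{\hat\vartheta}(X_n)\,|\,Y_1,\ldots,Y_n\}.$$

As in the proof of Theorem 1.2, $|\hat\vartheta-\vartheta_0|\le Cn^{-1/4}$ outside a negligible event. The last term then lies in a fixed interval of length less than one. Hence some interval of length $cn^{-1/2}$, within $Cn^{-1/2}$ of the origin, has negligible probability for $T_n$. By (1.5) with $s=1$, its probability would be of order $n^{-1/2}$. □

## 3. Further lemmas and proofs

We need two classical facts. The first concerns Hilbert's projective distance $\max_{x,x'}\log\{v(x)v'(x')/v(x')v'(x)\}$ between positive vectors. Positive diagonal matrices preserve it. Matrices with entries in $[\gamma,1]$ have an image of bounded diameter, and contract the distance by a factor $\rho(\gamma)<1$ (Birkhoff 1957).

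The second is the Landau–Kolmogorov inequality on the convex set $\Theta$:

$$\|f\|_{C^k}\le C\|f\|_{C^0}^{1/(k+1)}\|f\|_{C^{k+1}}^{k/(k+1)}. \tag{3.1}$$

**Proof of Lemma 2.1.** The ratio $\partial^\beta g_\vartheta(w)/g_\vartheta(w)$ is an average, over hidden paths, of the same ratio for the complete-data density. Hence

$$|\partial^\beta\log g_\vartheta(w)|\le C\{|w|\max_iG(w_i)\}^{|\beta|},\qquad1\le|\beta|\le r+1. \tag{a}$$

Together with $\Phi_0(y)=0$, this settles the case of a single letter. For longer words, $|\Phi_\vartheta(ywy')|$ is at most the projective distance between $M_\vartheta(w)M_\vartheta(y')\mathbf 1$ and $M_\vartheta(w)\mathbf 1$. It is therefore at most $C\rho^{|w|}$. Interpolate between this bound and (a), using (3.1) with $k=r$, and absorb powers of $|w|$ by increasing $\rho$. □

**Proof of Lemma 2.2.** Use (2.3) to expand the cumulant over $k$-tuples of intervals. Consider a tuple whose convex hull has length $m$.

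If the lengths of its intervals sum to at least $m/2$, its contribution is $O(\rho^m)$ by Lemma 2.1 and Hölder's inequality. Otherwise the intervals fall into two groups separated by a gap of length at least $m/2k$. The joint law of the two groups has density $1+O((1-\gamma)^{m/2k})$ with respect to the product of their laws, under which the cumulant vanishes. Again the contribution is $O(\rho^m)$.

At most $m^{2k}$ tuples have a given hull. By stationarity the cumulant is $\sum_{m\le n}(n-m+1)c_m$ with $|c_m|\le C\rho^m$, which is of the stated form.

Assumption 2 and Fubini's theorem allow us to differentiate under the integral sign the $P_\vartheta$-expectation of any polynomial in $\ell_n$ and its derivatives. This gives the Bartlett identities. It also shows that the derivative of a cumulant is a finite sum of cumulants of the same type, obtained by differentiating one argument or by adjoining a component of the score. Thus $n^{-1}$ times a cumulant converges uniformly together with all its derivatives. □

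**Proof of Lemma 2.3.** Let $u=\cdots y_{-1}y_0$ and $v=y_1y_2\cdots$ have independent letters with law $\mu$. Let $u_N,v_N$ consist of the $N$ letters of each nearest the origin. Define a row and a column vector by

$$\lambda_\vartheta(u_N)=\frac{\pi_\vartheta M_\vartheta(u_N)}{g_\vartheta(u_N)},\qquad \xi_\vartheta(v_N)=\frac{M_\vartheta(v_N)\mathbf 1}{g_\vartheta(v_N)}.$$

Their increments in $N$ are $O(\rho^N)$, by projective contraction. Their second derivatives are $O(N^2\max_{|i|\le N} G(y_i)^2)$, as in the proof of Lemma 2.1. By (3.1) they converge almost surely in $C^1(\Theta)$. The limits $\lambda(u),\xi(v)$ satisfy $\lambda\xi\ge\gamma$ and

$$\lambda(uy)=\frac{\lambda(u)M(y)}{\lambda(u)M(y)\mathbf 1},\qquad \xi(yv)=\frac{M(y)\xi(v)}{\pi M(y)\xi(v)}. \tag{a}$$

From now on a dot denotes the derivative in direction $a$, and everything is evaluated at $\vartheta_0$. Write $M(y)=\alpha Q(y)$, with $Q(y)$ diagonal.

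Let $\mathcal V$ be the smallest subspace which contains $\xi(v)$ almost surely. By (a), it is invariant under almost every $M(y)$. It is then invariant under $\alpha=\int M\,\mathrm d\nu$, hence under $\alpha^{-1}$, and hence under almost every $Q(y)$. The emission laws are distinct, so these matrices generate the algebra of all diagonal matrices. Since $\mathcal V$ contains a strictly positive vector, $\mathcal V=R^K$. In the same way, no proper subspace contains $\lambda(u)$ almost surely.

Suppose now that $\liminf D_N(\emptyset,\emptyset,\emptyset)=0$. We have $g(u_Nv_N)=g(u_N)g(v_N)\lambda(u_N)\xi(v_N)$. By Fatou's lemma, the second difference of $\partial_a\log\{\lambda(u)\xi(v)\}$, over two independent copies of $u$ and two of $v$, vanishes almost surely. By Fubini's theorem there are functions $A,B$ with

$$\partial_a\log\{\lambda(u)\xi(v)\}=A(u)+B(v)\quad\text{almost surely}. \tag{b}$$

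Equivalently, $(\dot\lambda-A\lambda)\xi+\lambda(\dot\xi-B\xi)=0$. Choose $K$ values of $v$ for which this holds for almost every $u$ and for which the $\xi(v)$ form a basis. Solving the resulting equations gives a constant matrix $H$ with $\dot\lambda-A\lambda=\lambda H$. Substituting back, and using the spanning property of $\lambda$, we obtain

$$\dot\lambda=A\lambda+\lambda H,\qquad\dot\xi=B\xi-H\xi. \tag{c}$$

Insert an independent letter $y$, with law $\mu$, between $u$ and $v$. By (c),

$$\partial_a\log\{\lambda(u)M(y)\xi(v)\}-A(u)-B(v)=\frac{\lambda(\dot M+HM-MH)\xi}{\lambda M\xi}. \tag{d}$$

The first identity in (a), with (b) applied to $(uy,v)$, shows that the left-hand side is almost surely a function of $(u,y)$. The second, with (b) applied to $(u,yv)$, shows that it is a function of $(y,v)$. By independence it is a function $f(y)$. The spanning properties now give

$$\dot M(y)+HM(y)-M(y)H=f(y)M(y)\quad\text{for almost every }y. \tag{e}$$

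Multiply (e) on the left by $\alpha^{-1}$, and put $H'=\alpha^{-1}(\dot\alpha+H\alpha)$. We find that $QH-H'Q=\dot Q-fQ$ is diagonal. Thus, for $x\ne x'$,

$$H(x,x')\,g_0(y|x)=H'(x,x')\,g_0(y|x')\quad\text{for almost every }y.$$

Distinct probability densities are not proportional, so $H(x,x')=0$. With $H=\mathrm{diag}(h)$, the entries of (e) are exactly (1.3), contrary to hypothesis. □

**Proof of Lemma 2.4.** Let $\mathcal T$ be the finite-dimensional algebra of Taylor series at $\vartheta_0$, truncated after order $r$. The Taylor series of $M_\vartheta(w)$ defines a real-linear operator $\tilde M(w)$ on $\mathcal T^K$. Put $R(w)=\tilde M(w)^{\otimes2r}$. Then $R(ww')=R(w)R(w')$. By (2.1) and Assumption 3, $R(y)$ is invertible and

$$\|R(y)\|\le CG(y)^{C},\qquad\|R(y)^{-1}\|\le\mathrm e^{CG(y)}. \tag{a}$$

The quantity $g_0(w)^r\,e^{\mathrm T}S(w)$ is a homogeneous polynomial of degree $r$ in the Taylor coefficients of $g_\vartheta(w)$. Hence, once its denominators are cleared, $\Delta$ becomes a polynomial which is homogeneous of degree $2r$ in each of $\tilde M(\mathbf y_1),\tilde M(\mathbf y_2),\tilde M(\mathbf z_1),\tilde M(\mathbf z_2)$. In other words,

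$$\Delta\prod_{j,k}g_0(u\mathbf y_jw\mathbf z_kv)^r=\Omega\{R(\mathbf y_1),R(\mathbf y_2),R(\mathbf z_1),R(\mathbf z_2)\}, \tag{b}$$

where $\Omega$ is a four-linear form depending only on $e,u,w,v$. This identity holds for window contents of any length. If their lengths are at most $N+1$, then by (2.1) and (2.2) the product in (b) lies within constant factors of $\{g_0(u)g_0(w)g_0(v)\}^{4r}$. The constants depend on $N$ but not on the words.

Let $\mathcal R_1$ be the smallest subspace containing $R(y)$ for almost every $y$, and discard the null set of $y$ for which $R(y)\notin\mathcal R_1$. Let $\mathcal R_N$ be the span of all products of $N$ elements of $\mathcal R_1$. Since $R(y)\mathcal R_N\subset\mathcal R_{N+1}$, the dimension of $\mathcal R_N$ is non-decreasing. It is also bounded. For all large $N$, therefore,

$$\mathcal R_NR(y')\subset\mathcal R_{N+1}=R(y)\mathcal R_N. \tag{c}$$

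Consider three norms on the four-linear forms on $\mathcal R_N$: the operator norm, and the $L_2(\mu^{4N})$ and $L_4(\mu^{4N})$ norms of the right-hand side of (b). The last two are finite by (a). They are indeed norms, because a form which vanishes almost everywhere vanishes on $\mathcal R_N^4$, by Fubini's theorem and linearity in each letter. The space is finite-dimensional, so the three norms are equivalent. This proves (2.5).

For the triples $(u,w,y'v)$ and $(u,wy,v)$, the forms in (b) may be taken to be

$$\Omega'=\Omega\{R_1,R_2,R_3R(y'),R_4R(y')\},\qquad\Omega''=\Omega\{R_1,R_2,R(y)R_3,R(y)R_4\}.$$

Thus $\Omega'$ is obtained from $\Omega''$ by applying the map $R\mapsto R(y)^{-1}R\,R(y')$ to the last two arguments. By (c), this map sends $\mathcal R_N$ into itself. By (a), the operator norms on $\mathcal R_N$ satisfy

$$\|\Omega'\|\le\exp[C\{G(y)+G(y')\}]\,\|\Omega''\|.$$

Equivalence of norms and comparability of the denominators give (2.6). □

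For the low frequencies we quote a bound from Féray *et al.* (2016, Chapter 9).

**Lemma 3.1.** *Let $n$ real random variables, bounded in modulus by $B$, be indexed by the vertices of a graph of maximal degree $D$. Suppose that any two disjoint families with no edge between them are independent. Then the $k$th cumulant of their sum is at most $2^{k-1}k^{k-2}n(D+1)^{k-1}B^k$ in modulus.*

**Lemma 3.2.** *Let Assumptions 1 and 2 hold, and put $\chi_n(\xi)=\mathrm E_0\exp(\mathrm i\xi^{\mathrm T}Z_n)$. There are real polynomials $B_j$, having the parity of $j$, such that for all $s,\beta$, uniformly in $|\xi|\le n^{1/12}$,*

$$\partial^\beta\Big[\chi_n(\xi)-\mathrm e^{-\xi^{\mathrm T}V\xi/2}\Big\{1+\sum_{j=1}^sn^{-j/2}B_j(\mathrm i\xi)\Big\}\Big]=O\{n^{-(s+1)/2}(1+|\xi|)^{3s+3}\}. \tag{3.2}$$

**Proof of Lemma 3.2.** Generate $(X_i,Y_i)$ from $X_{i-1}$ and independent, identically distributed variables $\omega_i$, in such a way that with probability $\gamma$ we have $X_i=1$ whatever the value of $X_{i-1}$. Let $l=\lceil\log^2n\rceil$. Let $\tilde Y_i$ be the observation obtained by restarting this recursion from state $1$ at time $i-l$. Then $P_0(\tilde Y_i\ne Y_i)\le(1-\gamma)^l$.

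Put $\tilde W_i=\sum_L\dot\Phi(\tilde Y_L)-\bar S$, where the sum is over the intervals $L\subset[1,n]$ which end at $i$ and have length at most $l$. Replace $\tilde W_i$ by zero if its modulus exceeds $n^{1/20}$, and let $\tilde Z_n=n^{-1/2}\sum\tilde W_i$. By Lemma 2.1, $Z_n-\tilde Z_n$ is negligible in every $L_k$ norm. It therefore suffices to prove (3.2) for $\tilde Z_n$.

The $\tilde W_i$ have a dependency graph of degree at most $4l$. By Lemma 3.1, the $k$th term of the cumulant series of $\tilde Z_n$ is bounded by $n(Cl|\xi|n^{-9/20})^k$. By polarization this bound extends to complex $\xi$. In the region

$$|\mathrm{Re}\,\xi|\le2n^{1/12},\qquad|\mathrm{Im}\,\xi|\le1, \tag{a}$$

it is at most $n^{1-k/3}$ for large $n$. The series thus converges to a logarithm of the characteristic function. It can be cut after a fixed number of terms with an error smaller than any prescribed power of $1/n$.

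By Lemma 2.2, the retained terms equal, up to a negligible error,

$$-\tfrac12\xi^{\mathrm T}V\xi+\sum_{j\ge1}n^{-j/2}A_j(\mathrm i\xi),$$

where the sum is finite and $A_j$ contains only terms of degrees $j$ and $j+2$. In the region (a), $n^{-1/2}(1+|\xi|)^3\to0$ and $\exp(-\xi^{\mathrm T}V\xi/2)$ is bounded. Expanding the exponential gives (3.2) there for $\beta=0$. Cauchy's formula gives the derivatives. □

**Proof of Lemma 2.5.** Fix $s$. By Taylor's formula, outside a negligible event $T_n$ differs by at most $n^{-s/2-1/4}$ from

$$T'=\dot FZ_n+Q(Z_n),\qquad Q=\sum_{j=1}^sn^{-j/2}Q_j.$$

Here $Q_j$ is a polynomial of degree at most $j+1$ with the parity of $j+1$. Let $0<\epsilon<1/12$.

First let $|t|\le n^\epsilon$. Expand $\exp\{\mathrm it^{\mathrm T}Q(Z_n)\}$ in powers of $n^{-1/2}$, and evaluate the terms $\mathrm E_0\{Z_n^\beta\exp(\mathrm it^{\mathrm T}\dot FZ_n)\}$ by (3.2). This gives the usual formal expansion,

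$$\mathrm E_0\mathrm e^{\mathrm it^{\mathrm T}T'}=\mathrm e^{-t^{\mathrm T}\dot FV\dot F^{\mathrm T}t/2}\Big\{1+\sum_{j=1}^sn^{-j/2}\tilde B_j(\mathrm it)\Big\}+O(n^{-(s+1)/2+C\epsilon}), \tag{a}$$

with $C$ independent of $\epsilon$. The calculation is unchanged when $n^{-1/2}$, $t$ and $Z_n$ all change sign, so $\tilde B_j$ has the parity of $j$. We define the $\Psi_j$ by Fourier inversion of the main term.

Next let $n^\epsilon\le|t|\le n^{s+2}$. Put $\delta=1/(4s+4)$, and let $w$ be a smooth function of compact support which equals one near the origin. Set

$$u(z)=w(n^{-\delta}z)\exp\{\mathrm it^{\mathrm T}Q(z)\}=\int \mathrm e^{\mathrm i\zeta^{\mathrm T}z}\hat u(\zeta)\,\mathrm d\zeta.$$

On the support of $u$, all derivatives of $Q$ are $O(n^{-1/4})$. Hence $|\partial^\beta u|\le C\lambda^{|\beta|}$, where $\lambda=1+n^{-1/4}|t|$. Integration by parts gives, for every $k$,

$$|\hat u(\zeta)|\le C_kn^{\delta d}(1+|\zeta|/\lambda)^{-k}. \tag{b}$$

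Up to a negligible error,

$$\mathrm E_0\mathrm e^{\mathrm it^{\mathrm T}T'}=\int\hat u(\zeta)\,\chi_n(\dot F^{\mathrm T}t+\zeta)\,\mathrm d\zeta. \tag{c}$$

By (1.4) and compactness of the unit sphere, there is $\eta>0$ such that $\chi_n(\dot F^{\mathrm T}t+\zeta)$ is uniformly negligible for $|\zeta|\le\eta|t|$. For $|\zeta|>\eta|t|$ we have $|\zeta|/\lambda\ge\eta n^\epsilon/2$, and (b) applies. Thus (c) is uniformly negligible.

Now let $T''$ be $T'$ plus $n^{-s-1}$ times an independent standard normal vector. This preserves (a) and makes the contribution of $|t|>n^{s+2}$ to the inversion integral negligible. The density of $T''$ therefore differs uniformly from $\varphi\{1+\sum_{j\le s} n^{-j/2}\Psi_j\}$ by $O(n^{-(s+1)/2+C\epsilon})$. Both have negligible mass outside the ball of radius $n^\epsilon$. For small $\epsilon$, their $L_1$ distance is then $O(n^{-s/2-1/4})$.

Outside a negligible event, $|T_n-T''|\le2n^{-s/2-1/4}$. So (1.5) holds with error $O(n^{-s/2-1/4})$. Applying this with $s+1$ in place of $s$ completes the proof. □
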